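# A sharp inequality between sparsity and divergence in wavelet bases, with applications to current reconstructions in magneto-encephalography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to divergence-free a vector field on $\mathbb R^d$ can be if its components have only $s$ non-zero wavelet coefficients. The smallest possible relative divergence is of order $s^{-\kappa}$, with an explicit exponent that depends only on the dimension, the norm and the number of vanishing moments. The result holds for all compactly supported Lipschitz wavelets and arbitrary positions and scales of the coefficients. It is sharp, apart from a logarithm in one borderline case. We also find the number of coefficients needed to approximate a given current with a prescribed tolerance on the divergence. Finally we show that on the cubed sphere, with spline wavelets, a non-zero divergence-free $\ell_1$-penalized reconstruction must use a fixed fraction of all coefficients.

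## 1 Introduction

Magneto-encephalography (MEG) recovers a current density $J$ from a few hundred magnetic measurements. Two kinds of prior information have been proposed to make up for the lack of data. Fornasier and Pitolli [6] assume that the components of $J$ are sparse in a wavelet basis. Loris and Verhoeven [11] add conservation of charge, $\operatorname{div}J=0$, as a linear constraint on the same coefficients.

The experiment in [11] suggests that these assumptions compete. Without the constraint, the reconstruction has $82$ non-zero coefficients and a divergence of norm $0.59$. With it, these figures become $9780$ and $3.9\cdot10^{-6}$. The increase is attributed there to the number of constraints. We ask for the exact trade-off: *how small can the divergence of a field with $s$ non-zero coefficients be?*

The closest earlier results are qualitative. Lemarié-Rieusset [9] constructed compactly supported divergence-free wavelets from two different scaling functions. Non-existence theorems are known when orthogonality [10, 8] or interpolation [2] is required of such constructions. The related failure of finite elements to represent incompressible fields is known as locking [1], and is measured in terms of the mesh size or the degree. Representer theorems [3] bound the number of non-zero coefficients of a minimizer, but only from above. Bernstein inequalities for $s$-term wavelet sums [5] compare norms that can be read from the sizes of the coefficients, so they do not detect cancellation between components. We know of no earlier lower bound for the divergence in terms of $s$ alone.

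The first part of this paper proves, for $1\le p<\infty$ and wavelets with $r$ vanishing moments, that
$$
\sum_{i=1}^d\|\partial_iJ_i\|_p\le C\,s^{\kappa}\,\|\operatorname{div}J\|_p,\qquad
\kappa=\max\Big\{\frac{r-1}{2},\ \frac{d}{2(d-1)}\Big(r-2+\frac1p\Big)\Big\},\tag{1}
$$
and that $\kappa$ cannot be lowered. When the two entries of the maximum are equal, our bound has an extra factor $\log 2s$. Outside this case we also show that approximating a fixed divergence-free field, with a divergence of norm at most $\delta$, takes exactly the order of $\delta^{-d/(2\kappa)}$ coefficients.

The proof starts from a rigidity property. Along a line in direction $i$, the function $\partial_iJ_i$ is close to a polynomial unless the line meets very small wavelets. A limited number of small wavelets can block only a few lines, and we avoid these by interpolating at random nodes. We borrow Boolean sums of interpolation operators from [7], the use of random nodes from the self-correction of polynomials [13], and the comparison of medians across scales from [16].

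The second part returns to the discrete MEG problem of [11]. On a flat grid of $N$ voxels, a divergence-free current can fill a fixed part of the domain with $O(\sqrt N)$ coefficients. On the cubed sphere, again with one constraint per voxel, we show that the order of $N$ are needed. The geometry therefore matters as well as the number of constraints.

Throughout, $|x|$ is the maximum norm of a point and $Q(x,\ell)=\{y:|y-x|\le\ell\}$. We write $\langle F\rangle_E$ for the average of $F$ over $E$, and $1/p+1/p'=1$. A *scale* is an integer power of $2$. Unless stated otherwise, the constants $c,C>0$ depend only on $d$, $p$ and the wavelet.

## 2 Description of the problem

Let $\phi$ be a real, compactly supported Lipschitz function. For a scale $h$, let $V_h$ be the space of all sums $\sum_{k\in\mathbb Z}c_k\phi(\cdot/h-k)$, with no growth condition on $c$. We assume the following.

1. There is a compactly supported integrable $\tilde\phi$ with $\int\phi(x)\tilde\phi(x-k)\,dx=\delta_{0k}$. It need not be refinable.
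2. The function $\phi$ and the wavelet $\psi$ are the synthesis functions of a perfect reconstruction filter bank with finite filters. Thus $V_{2h}\subset V_h$, and each $f\in V_{1/2}$ has a unique expansion in the shifts of $\phi$ and $\psi$, computed by finite filters.
3. The largest integer $r$ such that $V_1$ contains all polynomials of degree less than $r$ satisfies $r\ge2$.

The number $r$ is the number of vanishing moments on the analysis side. The assumptions cover the Daubechies wavelets with $r\ge3$ and the spline wavelets of [4] with $r\ge2$. The CDF 4-2 family used in [11, 14] has $r=4$. We write $\mathcal P$ for the polynomials in one variable of degree at most $r-2$.

We use the projection onto $V_h$ and its commutator with the derivative:
$$
P_hf=\sum_k h^{-1}\langle f,\tilde\phi(\cdot/h-k)\rangle\,\phi(\cdot/h-k),\qquad E_hf=(P_hf)'-P_h(f').
$$
The operator $E_h$ is local and annihilates every polynomial $q$ of degree less than $r$. Hence, for Lipschitz $f$,
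$$
|E_hf(x)|\le C\sup_{|y-x|\le Ch}\big(h^{-1}|f-q|+|f'-q'|\big)(y).\tag{2}
$$

On $\mathbb R^d$, $d\ge2$, we take the usual isotropic basis
$$
\prod_{i=1}^d\psi^{\epsilon_i}(x_i/h-k_i),\qquad \psi^0=\phi,\quad\psi^1=\psi .
$$
Here $h\le1$ is a scale, $k\in\mathbb Z^d$ and $\epsilon\in\{0,1\}^d$, with $\epsilon=0$ allowed only for $h=1$. Let $\Sigma_s$ be the set of fields $J=(J_1,\dots,J_d)$ whose components have at most $s$ non-zero coefficients in total. We put
$$
u_i=\partial_iJ_i,\qquad e=\operatorname{div}J=u_1+\dots+u_d,\qquad \|J\|_p^p=\sum_i\|J_i\|_p^p .
$$

A real number is *generic* if it is not a dyadic rational and all functions $\phi(\cdot/h-k)$ are differentiable there. Almost every number is generic. We evaluate $u_i$ and $e$ only at points with generic coordinates. At such points they are limits of their local averages, so essential bounds hold pointwise.

The sparsity of $J$ enters through a local mesh size. Let $0\ne J\in\Sigma_s$. Each basis function that occurs in $J$ has a scale $h_\nu$ and is supported in a cube $Q(x_\nu,a_0h_\nu)$, where $a_0\ge1$ is a constant. Set
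$$
m(x)=\tfrac14\min_\nu\big(a_0h_\nu+|x-x_\nu|\big).
$$
This function is positive and $\frac14$-Lipschitz, and it has two properties.

**(M1)** For every scale $h\le m(x)/(2a_0)$, the components of $J$ agree on $Q(x,m(x))$ with elements of $V_h^{\otimes d}$.

**(M2)** For every $\tau>0$, the set $\{m\le\tau\}$ is covered by at most $s$ cubes of side $8\tau$.

For (M1), suppose that the support of function $\nu$ meets $Q(x,m(x))$. Then $4m(x)\le2a_0h_\nu+m(x)$, so $h\le h_\nu/2$, and the function lies in $V_{h_\nu/2}^{\otimes d}\subset V_h^{\otimes d}$. For (M2), take the cubes $Q(x_\nu,4\tau)$.

## 3 Proof of the inequality

We first show that only polynomials can be differentiated inside $V_h$.

**Lemma 1.** *There is a constant $a\ge1$ such that, for all $f,g\in V_h$ and $x\in\mathbb R$, some $q\in\mathcal P$ satisfies*
$$
\sup_{|y-x|<h}\big(|f'-g|+|f'-q|\big)(y)\le\frac Ch\int_{x-ah}^{x+ah}|f'-g| .
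$$

*Proof.* By scaling we take $h=1$. The function $\rho=\phi'-P_1(\phi')$ is bounded and compactly supported. It is not zero, since otherwise the Fourier transform would show that $\xi$ is a trigonometric polynomial. Put $b_k=\langle\rho,\rho(\cdot-k)\rangle$. This sequence is finitely supported and $b_0>0$. For $f=\sum c_k\phi(\cdot-k)$ we have
$$
E_1f=\sum_kc_k\,\rho(\cdot-k),\qquad\langle E_1f,\rho(\cdot-n)\rangle=(b*c)_n.\tag{3}
$$

Consider $\mathcal N=\{f\in V_1:f'\in V_1\}=\{f\in V_1:E_1f=0\}$. By (3), the coefficients of its elements satisfy the recurrence $b*c=0$, so $\mathcal N$ is finite-dimensional. It is invariant under integer shifts and under $f\mapsto f(\cdot/2)$. The latter map is injective, hence a bijection of $\mathcal N$. It follows that $\mathcal N$ is invariant under all dyadic shifts.

Elements of $\mathcal N$ are $C^1$, so taking limits of difference quotients shows that differentiation $D$ maps $\mathcal N$ into itself. The dilation makes $D$ similar to $D/2$, so $D$ is nilpotent on $\mathcal N$. Thus $\mathcal N$ consists of polynomials. The shifts of a polynomial span all polynomials of the same or lower degree, so these degrees are less than $r$.

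Now suppose that $f,g\in V_1$ and $f'=g$ on $[-A,A]$, with $A$ large. Then $E_1f=(1-P_1)(f'-g)$ vanishes on $[-A+C,A-C]$, and $(b*c)_n=0$ for $|n|\le A-C$. Continuing the recurrence in both directions gives a sequence $\bar c$ with $b*\bar c=0$ on $\mathbb Z$ and $\bar c_k=c_k$ for $|k|\le A-C$. By (3), the corresponding function $\bar f$ satisfies
$$
\sum_kb_k\,(E_1\bar f)(\cdot-k)=0 .
$$
Also $E_1\bar f=0$ on $[-A+C,A-C]$. For a sufficiently large fixed $A$, this recurrence forces $E_1\bar f=0$ almost everywhere. Hence $\bar f\in\mathcal N$, and $f=\bar f$ is a polynomial of degree less than $r$ on $[-2,2]$.

On the finite-dimensional space of pairs $(f,g)$ restricted to $[-A,A]$, the seminorm
$$
\|f'-g\|_{L^\infty(-2,2)}+\min_{q\in\mathcal P}\|f'-q\|_{L^\infty(-2,2)}
$$
therefore vanishes whenever $\|f'-g\|_{L^1(-A,A)}$ does. It is consequently bounded by a multiple of the latter. An integer shift gives the lemma with $a=A+1$. $\square$

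In the next three lemmas $0\neq J\in\Sigma_s$ is fixed.

**Lemma 2.** *Let $I$ be a segment of length $2\ell$ in direction $i$, whose fixed coordinates are generic. Let $2I$ be the concentric segment of length $4\ell$. Then*
$$
\sup_I|e|+\min_{q\in\mathcal P}\sup_I|u_i-q|\le\frac C\ell\int_{2I}\Big(1+\frac\ell m\Big)^{r-1}|e| .
$$

*Proof.* Identify $I$ with $[-\ell,\ell]$ and put $\mu=\min(m,\ell)$. On the line we have $e=f'-g$, where $f=J_i$ and $g=-\sum_{k\ne i}u_k$. The derivatives in $g$ are transverse to the line. By (M1), both $f$ and $g$ therefore agree within distance $\mu(\sigma)$ of a point $\sigma$ with elements of $V_h$, for any scale $h\le\mu(\sigma)/(2a_0)$.

Let $c=1/(8aa_0)$. Define $\sigma_0=-\ell$, $\mu_n=\mu(\sigma_n)$ and $\sigma_{n+1}=\sigma_n+c\mu_n$, for as long as these points stay in $I$. Apply Lemma 1 at $\sigma_n$ with the largest scale $h\le\mu_n/(2aa_0)$. It gives $q_n\in\mathcal P$ such that
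$$
|e|+|u_i-q_n|\le C\epsilon_n\quad\text{for }|\sigma-\sigma_n|<2c\mu_n,\qquad
\epsilon_n=\frac1{\mu_n}\int_{|\sigma-\sigma_n|\le\mu_n}|e| .
$$
These intervals cover $I$, and those with indices $n$ and $n+1$ both contain $[\sigma_n,\sigma_{n+1}]$. On this last interval $|q_{n+1}-q_n|\le C(\epsilon_n+\epsilon_{n+1})$. As the degree is at most $r-2$,
$$
\sup_I|q_{n+1}-q_n|\le C(\ell/\mu_n)^{r-2}(\epsilon_n+\epsilon_{n+1}).
$$
Consecutive $\mu_n$ are comparable, so summation gives
$$
\sup_I\big(|e|+|u_i-q_0|\big)\le C\sum_n(\ell/\mu_n)^{r-2}\epsilon_n .
$$
The intervals $|\sigma-\sigma_n|\le\mu_n$ lie in $2I$. Since $\mu$ is $\frac14$-Lipschitz, they have bounded overlap and $\mu\asymp\mu_n$ on each of them. The inequality $\ell/\mu\le1+\ell/m$ completes the proof. $\square$

We now pass from lines to the whole space. Let $\varepsilon\le1/16$ be a positive constant, to be fixed in the next proof. Let $\gamma$ be the largest scale with $\gamma\le\varepsilon s^{-1/2}$, and put
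$$
L=\gamma^{-d/(d-1)},\qquad G_\ell=\Big(\frac\ell m\Big)^{r-1}|e|\;\mathbf 1_{\{\ell/L<m\le2\ell\}}.\tag{4}
$$
For $S\subset\{1,\dots,d\}$, let $R_S$ be the box defined by $|x_i|\le2$ for $i\in S$ and $|x_i|\le\gamma$ for $i\notin S$.

**Lemma 3.** *For a suitable $\varepsilon$, depending only on $d$ and the wavelet, every point $z$ with generic coordinates satisfies*
$$
|u_1(z)|\le C\sum_{\ell\in2^{\mathbb Z}}Z_\ell,\qquad Z_\ell=\sum_{|S|\ge2}\langle G_\ell\rangle_{z+\ell R_S}.
$$

*Proof.* Fix $r-1$ disjoint closed intervals $U_1,\dots,U_{r-1}\subset[-1,1]$ of positive length. Given a scale $\ell$, choose in each direction $i$ one *node* uniformly from each interval $z_i+\ell U_j$, all independently. Let $\Pi_i$ be Lagrange interpolation at these nodes in the variable $x_i$. It reproduces $\mathcal P$, and its Lagrange polynomials are bounded by $C$ for $|x_i-z_i|\le2\ell$. Operators in different variables commute. Set
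$$
T=\Pi_1\Big(1-\prod_{i\ge2}(1-\Pi_i)\Big),
$$
and let $\theta_\ell$ be a median of the random variable $Tu_1(z)$.

The function $u_1$ has compact support, so $Tu_1(z)=0$ with probability tending to one as $\ell\to\infty$. Thus $\theta_\ell=0$ for large $\ell$. Let $\ell_0$ be the scale in $[m(z)/2,m(z))$. It suffices to prove
$$
|\theta_\ell-\theta_{\ell/2}|\le CZ_\ell\quad(\ell\ge2\ell_0),\qquad|u_1(z)-\theta_{\ell_0}|\le CZ_{4\ell_0}.\tag{5}
$$

*Step 1: reduction to segments.* Let $\ell\ge2\ell_0$, so that $m\le2\ell$ on $Q(z,2\ell)$. Build $\bar\Pi_i$ and $\bar T$ from an independent set of nodes at scale $\ell/2$, and put $F=(T-\bar T)u_1$. Let $\Delta$ be the dyadic cube of side $t=\gamma\ell$ containing $z$. Choose $y$ uniformly in $\Delta$, independently of the nodes.

A *sample point* is a point whose $i$-th coordinate is, for each $i$, either $y_i$ or a node in direction $i$, with at least two coordinates being nodes. A *sample segment* is a segment $|x_i-z_i|\le\ell$ whose other coordinates are of these two kinds, with at least one being a node. Their numbers are bounded, and every sample point lies on a sample segment.

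Telescoping gives
$$
T-\bar T=(\Pi_1-\bar\Pi_1)\Big(1-\prod_{i\ge2}(1-\Pi_i)\Big)
+\sum_{k\ge2}\bar\Pi_1(\Pi_k-\bar\Pi_k)\prod_{2\le i<k}(1-\bar\Pi_i)\prod_{i>k}(1-\Pi_i).
$$
Apply this to $u_1$ and evaluate at $y$. In the first term, $\Pi_1-\bar\Pi_1$ annihilates $\mathcal P$, and the other factor is a signed sum of non-empty products of the $\Pi_i$, $i\geq2$. This term is therefore bounded by a multiple of the sum of $\min_q\sup_I|u_1-q|$ over the sample segments in direction $1$.

In the other terms we substitute $u_1=e-\sum_{i\ge2}u_i$. The function $e$ is then evaluated at sample points. For $u_i$, the factor in direction $i$ annihilates $\mathcal P$, while $\bar\Pi_1$ makes the first coordinate a node. Its contribution is thus controlled by $\min_q\sup_I|u_i-q|$ on sample segments in direction $i$. Lemma 2 yields
$$
|F(y)|\le\frac C\ell\sum_{I}\int_{2I}\Big(\frac\ell m\Big)^{r-1}|e|,\tag{6}
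$$
where $I$ runs over the sample segments.

*Step 2: few segments meet small wavelets.* Let $\mathcal A$ be the event that $m>\ell/L$ on all the segments $2I$. The $d-1$ fixed coordinates of a sample segment have joint density at most $C/(\ell t^{d-2})$. By (M2), the projection of $\{m\le\ell/L\}$ on a coordinate hyperplane has measure at most $s(8\ell/L)^{d-1}$. Hence
$$
\operatorname{Prob}(\mathcal A^c)\le Cs\gamma^{2-d}L^{1-d}=Cs\gamma^2\le C\varepsilon^2.\tag{7}
$$
On $\mathcal A$, the integrand in (6) equals $G_\ell$. A uniformly chosen point of $2I$ lies in $z+\ell R_S$, where $S$ consists of the direction of $I$ and its node directions. Its density is at most $C/|\ell R_S|$. Therefore
$$
\mathbb E\big[|F(y)|\mathbf 1_{\mathcal A}\big]\le CZ_\ell.\tag{8}
$$

*Step 3: from $y$ to $z$.* Let $\mathcal B$ be the event that $m\ge2a_0t$ at all sample points, for all $y\in\Delta$. It depends only on the nodes. If it fails, some pair of nodes in different directions lies in the projection of $\{m\le2a_0t\}$ on the corresponding coordinate plane. By (M2),
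$$
\operatorname{Prob}(\mathcal B^c)\le Cst^2/\ell^2\le C\varepsilon^2 .
$$

Each of $T$ and $\bar T$ is a signed sum of products of at least two interpolation operators, always including the one in direction $1$. Each term of $F$ is thus a product of Lagrange polynomials with $u_1$ evaluated at a sample point, and the differentiated variable $x_1$ is frozen at a node. On $\mathcal B$, property (M1) and the inclusion $\mathcal P\subset V_t$ show that $F$ agrees on $\Delta$ with an element of $V_t^{\otimes d}$.

Up to translation and scaling, these restrictions form a fixed finite-dimensional space of continuous functions. Hence $\sup_\Delta|F|\le C_0\langle|F|\rangle_\Delta$. For any $\Delta'\subset\Delta$ with $|\Delta\setminus\Delta'|\le|\Delta|/(2C_0)$, absorbing the integral over the complement gives
$$
|F(z)|\le\frac{2C_0}{|\Delta|}\int_{\Delta'}|F|.\tag{9}
$$

For given nodes, let $\Delta'$ be the set of $y$ for which $\mathcal A$ holds. By (7) and Markov's inequality, both $\mathcal B$ and the condition on $\Delta'$ hold with probability at least $1-C\varepsilon^2$. No constant so far depends on $\varepsilon$. We fix $\varepsilon$ so that this probability is at least $9/10$. By (8), (9) and Markov's inequality again,
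$$
\operatorname{Prob}\big(|Tu_1(z)-\bar Tu_1(z)|\le CZ_\ell\big)\ge4/5 .
$$
By independence, the event $\{Tu_1(z)\ge\theta_\ell,\ \bar Tu_1(z)\le\theta_{\ell/2}\}$ has probability at least $1/4$. It therefore meets the preceding event, so $\theta_\ell-\theta_{\ell/2}\le CZ_\ell$. Reversing both inequalities proves the first part of (5).

*Step 4: the smallest scale.* At scale $\ell_0$ we use
$$
u_1-Tu_1=(1-\Pi_1)u_1+\Pi_1\prod_{i\ge2}(1-\Pi_i)\Big(e-\sum_{k\ge2}u_k\Big).
$$
On $Q(z,2m(z))$ we have $\frac12m(z)\le m\le\frac32m(z)$. Lemma 2, applied as in Step 1, gives almost surely
$$
|u_1(z)-Tu_1(z)|\le C\sup_{x\in Q(z,2m(z))}|e(x)| .
$$
The same bound holds with the median $\theta_{\ell_0}$ in place of $Tu_1(z)$. By (M1) and equivalence of norms in finite dimensions, $|e(x)|\le C\langle|e|\rangle_{Q(x,m(x))}$. This cube lies in $Q(z,8\ell_0)$ and has comparable volume. On it, $\frac38m(z)\le m\le2m(z)$. Since $L\ge16$, we have $|e|\le G_{4\ell_0}$ there. The term $S=\{1,\dots,d\}$ of $Z_{4\ell_0}$ gives the second part of (5). $\square$

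The next lemma uses the fact that small wavelets occupy little volume. Its proof is the classical covering argument for Carleson measures [15]. Let $\hat m(x)$ be the scale with $\hat m(x)/2<m(x)\le\hat m(x)$.

**Lemma 4.** *For $|S|\ge2$ and a scale $\Lambda$, set $R_x=x+\Lambda\hat m(x)R_S$ and $M_{\Lambda,S}\varphi(x)=\langle|\varphi|\rangle_{R_x}$. Then, for $1\le p<\infty$,*
$$
\|M_{\Lambda,S}\varphi\|_{p'}\le C\beta^{1/p'}\|\varphi\|_{p'},\qquad\beta=\min\{1,(\gamma\Lambda)^{-d}\}.
$$

*Proof.* The operator has norm at most $1$ on $L^\infty$. Let $\varphi\in L^1$ and $E=\{M_{\Lambda,S}\varphi>\alpha\}$. The boxes $R_x$, $x\in E$, are balls of bounded radius for a single norm on $\mathbb R^d$. Vitali's selection gives disjoint boxes $R_{x_j}$ among them such that every $x\in E$ belongs to one of the sets
$$
5R_{x_j}\cap\{m\le2\hat m(x_j)\}.
$$
We have $|R_{x_j}|\ge\gamma^{d-2}\Lambda^d\hat m(x_j)^d$ and $s\gamma^2\le1$. By (M2), the displayed set has measure at most $C\beta|R_{x_j}|$. Thus $|E|\le C\beta\|\varphi\|_1/\alpha$. The Marcinkiewicz interpolation theorem gives the result. $\square$

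**Theorem 1.** *Let $d\ge2$ and $1\le p<\infty$. If $r-1\ne d/p'$, inequality (1) holds for every $s\ge1$ and every $J\in\Sigma_s$. If $r-1=d/p'$, it holds with $s^\kappa\log 2s$ in place of $s^\kappa$.*

*Proof.* By symmetry it suffices to bound $u_1$. Let $\varphi\ge0$ with $\|\varphi\|_{p'}=1$. Lemma 3 and Fubini's theorem give
$$
\int|u_1|\varphi\le C\sum_{|S|\ge2}\sum_\ell\int G_\ell(x)\,\langle\varphi\rangle_{x+\ell R_S}\,dx .
$$
Write $\ell=\Lambda\hat m(x)$. By (4), $G_\ell(x)$ vanishes unless $1/2\le\Lambda\le L$, and it is at most $(2\Lambda)^{r-1}|e(x)|$. Hölder's inequality and Lemma 4 yield
$$
\|u_1\|_p\le C\|e\|_p\sum_{1/2\le\Lambda\le L}\Lambda^{r-1}\min\{1,(\gamma\Lambda)^{-d/p'}\},
$$
where the sum runs over scales.

The terms with $\Lambda\le1/\gamma$ add up to at most $C\gamma^{1-r}\le Cs^{(r-1)/2}$. The others form a geometric progression of ratio $2^{r-1-d/p'}$ with $O(\log2s)$ terms. Its first term is of order $\gamma^{1-r}$. Since $(\gamma L)^d=L$, its last term is of order
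$$
L^{r-1-1/p'}\asymp s^{\frac d{2(d-1)}(r-2+1/p)} .
$$
Summing the progression proves both statements. $\square$

We next show that both exponents in (1) are attained. The extremal fields are planar eddies confined to a thin sheet.

**Theorem 2.** *For every $s\ge1$ there is a non-zero $J\in\Sigma_s$ with*
$$
\sum_i\|\partial_iJ_i\|_p\ge c\,s^\kappa\,\|\operatorname{div}J\|_p .
$$

*Proof.* Given compactly supported Lipschitz functions $g_i=g_i(x_i)$, consider the divergence-free field
$$
(g_1g_2',\,-g_1'g_2,\,0,\dots,0)\;g_3\cdots g_d.\tag{10}
$$
Let $J^h$ be the field obtained by applying $P_h$ to each one-dimensional factor. Then
$$
\operatorname{div}J^h=\big(E_hg_1\cdot P_h(g_2')-P_h(g_1')\cdot E_hg_2\big)\prod_{i\ge3}P_hg_i.\tag{11}
$$

For $g\in C_c^\infty$, inequality (2) and Taylor's formula give $\|E_hg\|_p=O(h^{r-1})$. For a uniform B-spline $g$ of degree $r-1$, they show that $E_hg$ is $O(h^{r-2})$ and vanishes at distance more than $Ch$ from the knots. In that case $\|E_hg\|_p=O(h^{r-2+1/p})$. In both cases $P_hg\to g$, $P_h(g')\to g'$ and $(P_hg)'\to g'$ in $L^p$.

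Fix a non-zero $g$ of one of these two kinds. Take $g_1=g_2=g$ and $g_i=\phi(\cdot/t)$ for $i\ge3$, where $h\le t\le1$ are scales. The last factors are unchanged by $P_h$. For small $h$, uniformly in $t$,
$$
\frac{\|\operatorname{div}J^h\|_p}{\|\partial_1J_1^h\|_p}\le
\begin{cases}Ch^{r-1}&\text{if $g$ is smooth,}\\ Ch^{r-2+1/p}&\text{if $g$ is a B-spline.}\end{cases}\tag{12}
$$

The field $J^h$ has no coefficients at scales below $h$. The filters are finite, so the size of its support allows only $O(\tau^{-2})$ non-zero coefficients at each scale $\tau\ge t$. For smooth $g$ we choose $t=h$. There are then $O(h^{-2})$ coefficients, and (12) gives the exponent $(r-1)/2$.

For a B-spline, consider a scale $h\le\tau<t$. Each coefficient is a product of one-dimensional coefficients. It vanishes if $\epsilon_i=1$ for some $i\ge3$, because $g_i\in V_\tau$. Otherwise $\epsilon_1=1$ or $\epsilon_2=1$. The corresponding wavelet must lie within $C\tau$ of a knot, since elsewhere $P_hg$ and $P_h(g')$ are locally polynomials of degree less than $r$. This leaves $O(\tau^{-1}(t/\tau)^{d-2})$ coefficients at scale $\tau$. The total is at most
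$$
C\,(t^{-2}+t^{d-2}h^{1-d}).
$$
With $h=2^{-dn}$ and $t=2^{-(d-1)n}$, both terms equal $h^{-2(d-1)/d}$. Then (12) gives the second exponent in (1).

These bounds on the number of coefficients grow geometrically and the sets $\Sigma_s$ are nested, so the theorem follows for all large $s$. For bounded $s$ it follows from the triangle inequality. $\square$

For $d\ge3$ these fields become thinner as $s$ grows. A reconstruction must stay near a given current, and this changes the exponent.

**Theorem 3.** *Let $r-1\ne d/p'$ and $0<\alpha<1$. Let $J^0\in L^p$ be non-zero, compactly supported and divergence-free, and let $\Omega$ be a sufficiently large cube centered at the origin. Let $s(\delta)$ be the least $s$ for which some $J\in\Sigma_s$, supported in $\Omega$, satisfies*
$$
\|J-J^0\|_p\le\alpha\|J^0\|_p,\qquad\|\operatorname{div}J\|_p\le\delta .
$$
*Then $s(\delta)\asymp\delta^{-d/(2\kappa)}$ as $\delta\to0$. The constants may also depend on $J^0$, $\alpha$ and $\Omega$.*

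*Proof.* Normalize $\|J^0\|_p=1$. Choose a bounded field $\varphi$ and $c_0>0$ with $\|\varphi\|_{p'}\le1$ and $\langle J^0,\varphi\rangle\ge\alpha+2c_0$.

Let $J\in\Sigma_s$ be admissible and put $\tau=c_1s^{-1/(d-1)}$. Let $X_i$ be the set of points of $\Omega$ whose line in direction $i$ meets $\{m\le\tau\}$. By (M2), $|X_i|\le Cc_1^{d-1}$. Put $\tilde\varphi_i=\varphi_i\mathbf 1_{\Omega\setminus X_i}$. For a small constant $c_1$, absolute continuity of the integral gives $\langle J^0,\tilde\varphi\rangle\ge\alpha+c_0$. Hence $\langle J,\tilde\varphi\rangle\ge c_0$.

On almost every remaining line in direction $i$, apply Lemma 2 to the centered segment twice as long as a side of $\Omega$. Since $u_i$ vanishes outside $\Omega$, the polynomial in that lemma obeys the same bound as $u_i-q$. So on this line
$$
\sup|J_i|\le C\sup|u_i|\le C\int(1+1/m)^{r-1}|e| .
$$
Integrate over the lines, then use Hölder's inequality and (M2). Summing over scales $\Lambda$ as in Theorem 1,
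$$
c_0\le C\delta\sum_{1\le\Lambda\le1/\tau}\Lambda^{r-1}\min\{1,s\Lambda^{-d}\}^{1/p'}
\le C\delta\Big(s^{\frac{r-1}d}+s^{\frac{r-2+1/p}{d-1}}\Big)\le C\delta\,s^{2\kappa/d}.
$$
This is the lower bound.

For the upper bound, mollify $J^0$. By the Poincaré lemma with compact supports, the result has components $\sum_k\partial_kA_{ik}$ with $A_{ik}=-A_{ki}\in C_c^\infty$. Approximate each $A_{ik}$, $i<k$, in $W^{1,p}$ by a finite sum of products of functions of one variable. These can be chosen all smooth, or all uniform B-splines of degree $r-1$. Thus $J^0$ is within $\alpha/2$ of a finite sum of fields (10), with the coordinates permuted.

Fix this sum and apply $P_h$ to each factor. For small $h$ the result is within $\alpha$ of $J^0$. By (11) and the counting above, the smooth choice has $O(h^{-d})$ coefficients and divergence $O(h^{r-1})$. The spline choice has $O(h^{1-d})$ coefficients and divergence $O(h^{r-2+1/p})$. The better of the two gives $s(\delta)\le C\delta^{-d/(2\kappa)}$. $\square$

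## 4 Discussion

- For the CDF 4-2 wavelets and $p=2$, the exponent is $\kappa=5/2$ in the plane and $\kappa=15/8$ in space. By Theorem 3, a tolerance $\delta$ costs the order of $\delta^{-2/5}$ and $\delta^{-4/5}$ coefficients respectively. The uniformly refined smooth fields in its proof use $\delta^{-2/3}$ and $\delta^{-1}$. The gain comes from choosing a piecewise polynomial current and refining only along its interfaces.

- For fields supported in a fixed large cube, Poincaré's inequality turns (1) into $\|\operatorname{div}J\|_p\ge cs^{-\kappa}\|J\|_p$, with the same logarithmic exception. The fields of Theorem 2 attain this order. For $p=2$ this gives the smallest singular value of the divergence restricted to $s$-sparse fields.

- Counting positions rather than coefficients changes $s$ by a factor of at most $d$. The joint sparsity considered in [6, 11] therefore leads to the same exponents.

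- Theorem 1 uses the expansion only through (M1) and (M2). It holds equally for sums of $s$ dyadic dilates and translates of finitely many finite combinations of the shifts of $\phi\otimes\dots\otimes\phi$. This includes compactly supported wavelet frames built on $\phi$, and dyadic hierarchical B-splines with the same degree in all components and directions. No grading of the mesh is needed.

- The use of a single scaling function is essential. With two functions related by $\phi_1'=\phi_0-\phi_0(\cdot-1)$, as in [9], the curl of $\phi_1(x_1)\phi_1(x_2)$ is divergence-free and has a finite expansion.

- The restriction $p<\infty$ cannot be dropped in general. Let $J^*$ be a finite sum of scaling functions equal to $(x_1,-x_2,0,\dots,0)$ near the origin. The field $\sum_{j=0}^{n-1}2^{-j}J^*(2^jx)$ has $O(n)$ coefficients and bounded divergence, while $\partial_1J_1=n$ near the origin. For $r=2$ and $p=\infty$, formula (1) would allow only $n^{1/2}$.

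- We have not determined whether a logarithmic factor is needed when $r-1=d/p'$. In the plane this concerns only the case $r=p=2$.

## 5 Application to magneto-encephalography

The preceding results concern flat space and exact derivatives. The reconstructions of [11] are computed on the cubed sphere [12]. Each of its six faces is parametrized by $|\xi|,|\eta|\le\pi/4$ through the direction $(1,\tan\xi,\tan\eta)$. It carries an $n\times n$ grid of spacing $h=\pi/(2n)$, for a total of $N=6n^2$ voxels.

Let $J_1,J_2$ be the components of the current along the unit tangent vectors to the coordinate lines, and put $\omega=1+\tan^2\xi+\tan^2\eta$. The surface divergence is a positive smooth multiple of
$$
\partial_\xi\frac{J_1}{\sqrt\omega\cos\eta}+\partial_\eta\frac{J_2}{\sqrt\omega\cos\xi},\tag{13}
$$
and hence of
$$
\mathcal DJ=\cos\xi\,\partial_\xi J_1+\cos\eta\,\partial_\eta J_2-\frac1\omega\Big(\frac{\sin\xi}{\cos^2\xi}\,J_1+\frac{\sin\eta}{\cos^2\eta}\,J_2\Big).\tag{14}
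$$

The discretization is not specified in [11], so we allow a general finite difference scheme. At grid points $z$ more than a fixed number $b$ of voxels from the edges, we assume that the constraint reads
$$
\mathcal D_hJ(z)=h^{-1}\sum_{|k|\le b}B_k(z,h)\cdot J(z+hk)=0 .
$$
The vectors $B_k$ are smooth in $(z,h)$ on the closed face and up to $h=0$, and $\mathcal D_hJ\to\mathcal DJ$ for smooth $J$. This covers the usual difference formulas applied to (13) or (14). The treatment of the edges is arbitrary.

On each face we use the isotropic discrete transform of a spline family [4], whose low-pass synthesis filter is a multiple of $(1+\zeta)^r$, up to a shift. At each level the filters may be modified within a bounded number of positions from the edges, as in [14]. Constants now also depend on these choices, but not on $n$.

**Lemma 5.** *There are $M_0$ and $h_0>0$ with the following property. Let $h\le h_0$, and let $P=(P_1,P_2)$ be a polynomial field of degree less than $r$ in each variable. If $\mathcal D_hP$ vanishes on an $M_0\times M_0$ block of grid points in a face, then $P=0$.*

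*Proof.* Otherwise there are $h_\nu\to0$, blocks whose side in grid points tends to infinity, and normalized fields $P^\nu$ with $\mathcal D_{h_\nu}P^\nu=0$ on these blocks. Along a subsequence, $P^\nu\to P\ne0$ and the lower left corners of the blocks converge to a point $z_0$.

For a polynomial field, $h\mathcal D_hP(z)$ is smooth in $(z,h)$ and vanishes at $h=0$. Hence $\mathcal D_{h_\nu}P^\nu\to\mathcal DP$ uniformly with all derivatives. Each fixed forward divided difference at the corner is eventually zero. So all derivatives of $\mathcal DP$ vanish at $z_0$. This function is meromorphic on $\mathbb C^2$, and therefore vanishes identically.

Fix $(\xi,\eta)$ in the face and consider the following polynomial in $z$:
$$
\cos\xi\,\partial_1P_1(z)+\cos\eta\,\partial_2P_2(z)-\frac1{\omega(\xi,\eta)}\Big(\frac{\sin\xi}{\cos^2\xi}P_1(z)+\frac{\sin\eta}{\cos^2\eta}P_2(z)\Big).
$$
By periodicity of the coefficients in (14), it vanishes on $(\xi,\eta)+2\pi\mathbb Z^2$, hence everywhere. Subtracting the identities for $(\xi,\eta)$ and $(-\xi,\eta)$ gives $P_1=0$. In the same way $P_2=0$, a contradiction. $\square$

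**Theorem 4.** *A current on the cubed sphere that satisfies the discrete constraint and has $s$ non-zero wavelet coefficients is non-zero on at most $C(s+n)$ voxels.*

*Proof.* We may assume $h\le h_0$, since the claim is trivial for bounded $n$. Fix $M=2^j\ge M_0+2b$. If the transform has at most $j$ levels, each basis function covers a bounded number of voxels and we are done. Otherwise write $J=J^{\mathrm c}+J^{\mathrm f}$, where $J^{\mathrm f}$ collects the wavelets of the $j$ finest levels. It is non-zero on at most $Cs$ voxels.

Outside a strip of $Cn$ voxels along the edges, $J^{\mathrm c}$ is obtained from a coarse array by $j$ low-pass synthesis steps. In either direction their combined filter is, up to a shift and a constant,
$$
\prod_{i=0}^{j-1}(1+\zeta^{2^i})^r=\frac{(1-\zeta^M)^r}{(1-\zeta)^r}.
$$
The $r$-th differences of $J^{\mathrm c}$ in that direction therefore vanish outside one residue class modulo $M$. After a slight enlargement of the strip, the rest of each face is tiled by $M\times M$ blocks on which $J^{\mathrm c}$ is a polynomial of degree less than $r$ in each variable.

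If $J^{\mathrm f}=0$ on such a block, Lemma 5 applied to its central grid points shows that $J=0$ on the whole block. The remaining blocks contain at most $Cs$ voxels. $\square$

The constrained reconstructions of [11] are $J=W^{-1}w$, where $W^{-1}$ is the wavelet synthesis and $w$ solves
$$
\min_w\ \|KW^{-1}w-y\|^2+2\lambda H(w)\qquad\text{subject to the discrete constraint on }W^{-1}w.\tag{15}
$$
The penalty $H(w)$ is either $\sum_k(|w_{k,1}|+|w_{k,2}|)$ or $\sum_k\max(|w_{k,1}|,|w_{k,2}|)$. To compare resolutions, we normalize the synthesis functions so that their mean squares over the $N$ voxels are bounded by a constant. The sensors lie at a positive distance from the currents, so the Biot–Savart kernel is bounded. For a fixed set of sensors this gives $\|KJ\|\le CN^{-1}\sum_{\mathrm{voxels}}|J|$.

**Theorem 5.** *For either penalty, every non-zero solution of (15) has at least*
$$
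c\,\big(\lambda/\|y\|\big)^2N-n
$$
*non-zero coefficients, with $c>0$ independent of $n$, $\lambda$ and $y$.*

*Proof.* Comparison with the feasible point $0$ gives $\lambda H(w)\le\|y\|\,\|KJ\|$. Let $\sigma$ be the number of voxels where $J\ne0$. By the Cauchy–Schwarz and triangle inequalities, and because $\|w\|_1\le2H(w)$,
$$
\|KJ\|\le C\Big(\frac\sigma N\Big)^{1/2}\Big(\frac1N\sum|J|^2\Big)^{1/2}\le C\Big(\frac\sigma N\Big)^{1/2}H(w).
$$
As $H(w)>0$, we obtain $\sigma\ge c(\lambda/\|y\|)^2N$. Theorem 4 completes the proof. $\square$

Without the constraint, the separable problem has a solution with no more non-zero coefficients than data, whatever the resolution [3]. With the constraint, the corresponding upper bound grows by the number of constraints. Theorem 5 shows that, for fixed data and $\lambda$, every non-zero solution reaches this order as the grid is refined. Our constants are not explicit, so the theorem does not predict the particular count $9780$ found in [11].

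On a flat grid, Theorem 4 is false. Let $G$ be the samples of a product of two fixed B-splines of degree $r-1$ supported inside the square, and let $D_1,D_2$ be translation-invariant difference approximations of the derivatives. The field $(D_2G,-D_1G)$ satisfies the discrete constraint and is non-zero on a fixed fraction of the voxels. It is piecewise polynomial away from a bounded number of grid lines, so the counting in Theorem 2 gives only $O(n)$ coefficients. The further loss on the cubed sphere comes from the metric factors in (14). Expanding the two fluxes in (13), instead of $J_1$ and $J_2$, would make the constraint flat within each face.
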